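\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\operatorname{\mathbb E}}
\renewcommand{\Pr}{\operatorname{\mathbb P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}
\newcommand{\h}[1]{\widehat{#1}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}

\title{Cross-Validation Beyond the Sample Size: How Far the Generalization Error of Ridge Regression Can Be Forecast}
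\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross validation on $n$ observations estimates the generalization error of a rule trained on fewer than $n$ observations. Sample size planning calls for the error at a training size $N$ larger than $n$. We study how large $N$ can be for ridge regression with squared error loss, covariates of bounded norm and an unnormalized penalty $\lambda\ge1$. Under fourth moment conditions, we construct a resampling estimator that is consistent, uniformly in the dimension, whenever $N=o(\lambda n\log n)$. This holds in two settings: a linear model with random coefficients and an otherwise arbitrary covariate distribution, and a model-free setting with covariates of controlled kurtosis. In the first setting the condition $N=o(\lambda n\log n)$ is also necessary for any estimator to be uniformly consistent. The estimator replaces the inclusion indicators of random cross validation by complex random weights, and it can be computed in polynomial time.
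\end{abstract}

\section{Introduction}
\label{sec:intro}

When observations are expensive, a learning rule is usually tried first on a small study. The investigator then wants to know how well the rule predicts now, and how well it would predict if many more observations were collected. Both questions concern the generalization error $\mu^{(N)}$, the expected loss on a new case of a rule trained on $N$ cases.

Cross validation (CV) addresses the first question. It trains on $n_1$ of the $n$ available observations, tests on the others, and averages over $J$ splits. \citet{AM2015} ask how $n_1$ and $J$ should be chosen. Taking the variance of the test set error as the criterion, they arrive at $n_1\approx n/2$ for a broad class of problems, including linear regression with few predictors, and they give rules for $J$. They motivate the work in part by the literature on sample size determination \citep[for example][]{DS2007}. There, however, the training size of interest exceeds $n$, and the number of predictors is large. No split of the data reaches such a size. The usual remedy is to extend the CV curve by a fitted power law \citep{Mukherjee2003,VL2023}, which is only as reliable as the assumed shape.

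In this paper we treat the training size as a parameter that may exceed $n$, and we ask how large it can be. We work with ridge regression under squared error loss, with covariates of bounded norm in any dimension and an unnormalized penalty $\lambda\ge1$. The answer is governed by
\begin{equation}
\label{eq:t}
t=\frac{\lambda\,n\log n}{N}.
\end{equation}
Theorem~\ref{thm:upper} gives an estimator of $\mu^{(N)}$ whose expected absolute error, truncated at one, is at most $Ce^{-c\sqrt t}+Cn^{-c}$. The constants do not depend on the dimension or on the spectrum of the covariates. Besides fourth moment bounds, the theorem needs one of two conditions. Either the response follows a linear model with random coefficients, over which the error is averaged, or the kurtosis of the covariates is controlled. Theorem~\ref{thm:lower} shows that in the first setting no estimator is uniformly consistent unless $t\to\infty$. For a fixed penalty in that setting, $n$ observations therefore determine the learning curve up to any training size $o(n\log n)$, and in general no further.

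The estimator keeps the form of random CV. A random training set is a vector of $0/1$ weights. We show that suitable \emph{complex} weights on $m$ observations reproduce the expectation of every polynomial statistic of low degree in $N>m$ observations. The ridge loss is not a polynomial. After preconditioning with a pilot sample, it can be approximated by one of degree $O(\log n)$, and we prove that the weighted version of this polynomial has small variance in every dimension.

Section~\ref{sec:relevant} reviews earlier work and fixes the notation. Section~\ref{sec:weights} constructs the weights. Section~\ref{sec:size} defines the estimator and gives the upper and lower bounds, and Section~\ref{sec:discussion} discusses their use and their limits. The longer proofs are in the Appendix.

\section{Relevant work and notation}
\label{sec:relevant}

The theory of CV concerns training sizes up to $n$; see \citet{Burman1989}, \citet{NB2003}, the survey of \citet{AC2010} and, for recent minimax results, \citet{NUW2025}. For high-dimensional ridge regression, \citet{Patil2021} prove that leave-one-out CV is consistent for the error at the observed size. \citet{LB2024} show that, for an arbitrary black-box algorithm, inference on the expected error requires far more data than the training size. Some structure is thus needed to go past $n$.

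For ridge regression, \citet{DW2018} and \citet{CM2024} give formulas for the error in terms of the population covariance, for covariates with independent coordinates or strong concentration properties. \citet{WHS2022} use related formulas to predict scaling laws. These formulas involve population quantities at the resolution of $N$ observations, which still have to be estimated when $n\ll N$. An empirical study of forecasts from pilot samples is given in \citet{Left2027}.

Two lines of work are closest to ours. The first is the prediction of unseen species, begun by \citet{GT1956}. \citet{OSW2016} and \citet{VV2016} show that such predictions are possible up to sample sizes of order $n\log n$, and the former prove that this range is optimal; see also \citet{WY2019}. These results concern sums over cells of a function of one count. Ridge regression has this form when the covariates are cell indicators. For general covariates the fit couples all observations through a matrix inverse, and there are no cells.

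The second is the work of \citet{KV2018}, who estimate the error of the \emph{best} linear predictor from fewer observations than dimensions. They combine polynomial approximation with unbiased estimates of the moments of the covariance matrix. They assume an independence structure for the coordinates of the covariates, and their accuracy depends on bounds for the spectrum or for the coefficient vector. Our target is the error of the predictor actually fitted on $N$ observations, and we make no assumption on independence of coordinates or on the condition number. We know of no earlier guarantee of this kind for $N/n\to\infty$.

Several of our tools are borrowed. The plan of approximating by a polynomial and then estimating it without bias, and the matching of moments in the lower bound, go back to \citet{LNS1999}, \citet{CL2011} and \citet{WY2016}. Chebyshev iteration is classical \citep{Saad2003}, and preconditioning ridge regression by a subsample is used by \citet{RCR2017}. \citet{Stefanski1989} uses complex random variables to obtain unbiased estimators in measurement error models.

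We now set the notation. We observe $n$ independent copies $Z_i=(X_i,Y_i)$ of $Z=(X,Y)\in\mathbb R^p\times\mathbb R$, and we write $\Sigma=\E XX^\top$. The ridge estimator based on $N$ observations and its generalization error are
\[
\h\beta_N=\Big(\lambda I+\sum_{i=1}^NX_iX_i^\top\Big)^{-1}\sum_{i=1}^NX_iY_i,
\qquad
\mu^{(N)}=\E\big(Y_0-X_0^\top\h\beta_N\big)^2,
\]
where $Z_0$ is an independent test point. Throughout, $N\ge n$ and $\lambda\ge1$.

Fix $K\ge2$. We always assume $\|X\|\le K$, together with one of the following conditions.

\medskip
\noindent\textbf{Condition A (random coefficients).} A vector $\beta$ is drawn once, from an unknown law with $\E(v^\top\beta)^4\le K^4\|v\|^4$ for all $v$. Given $\beta$, the observations are independent and identically distributed, the law of $X$ does not depend on $\beta$, and
\[
Y=X^\top\beta+\varepsilon,\qquad \E(\varepsilon\mid X,\beta)=0,\qquad \E(\varepsilon^4\mid X,\beta)\le K^4 .
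\]
The target $\mu^{(N)}$ is computed given the realized $\beta$.

\medskip
\noindent\textbf{Condition B (controlled kurtosis).} The law of $Z$ is fixed, $\E(Y^4\mid X)\le K^4$, and for all $v$,
\[
\E(v^\top X)^4\le K^4n^{1/4}\big(v^\top\Sigma v+\|v\|^2/n\big)^2 .
\]

Condition A allows every covariate distribution on the ball. It includes $\beta\sim N(0,I_p)$, that is, Gaussian process regression with any bounded kernel of finite rank. Condition B does not require a linear regression function. Under Condition B, conditioning on $\beta$ is understood to be void. Under either condition, the fourth moment of each $Y_i$ given all covariates is bounded by a constant.

We measure the accuracy of an estimator $\h\mu$ by $\E(|\h\mu-\mu^{(N)}|\wedge1)$, where the expectation includes $\beta$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. We write $(x)_r=x(x-1)\cdots(x-r+1)$ and $\|v\|_B^2=v^\top Bv$. The norm of a matrix is its operator norm, $\preceq$ is the semidefinite order, and the transpose never includes complex conjugation.

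\section{The resampling weights}
\label{sec:weights}

Suppose that $m$ observations are available for training. If $N\le m$ and $W_i$ indicates that $i$ belongs to a uniformly chosen training set of size $N$, then any $r$ given points are all chosen with probability $(N)_r/(m)_r$. We keep this identity and drop the requirement that the weights be indicators.

\begin{definition}
\label{def:imitate}
Let $1\le a\le m$. A random vector $W\in\mathbb C^m$ \emph{imitates a sample of size $N$ to order $a$} if
\[
\E\prod_{s=1}^rW_{i_s}^{k_s}=\frac{(N)_r}{(m)_r}
\]
for all distinct $i_1,\dots,i_r$ and all positive integers $k_1,\dots,k_r$ with sum at most $a$.
\end{definition}

Real weights cannot do this when $N>m$ and $a\ge2$, since they would have $\E W_1^2=N/m<(\E W_1)^2$. Complex weights can.

\begin{proposition}
\label{prop:weights}
\begin{enumerate}
\item[\rm(a)] Let $W$ imitate a sample of size $N$ to order $a$, and let it be independent of the i.i.d.\ sequence $Z_1,Z_2,\dots$. Let $\phi$ be a vector-valued function and $f$ a polynomial of degree at most $a$. Suppose that each product of coordinates of $\phi(Z)$ that divides a monomial of $f$ is integrable. Then
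\[
\E f\Big(\sum_{i=1}^mW_i\phi(Z_i)\Big)=\E f\Big(\sum_{i=1}^N\phi(Z_i)\Big).
\]
\item[\rm(b)] If $N\ge m\ge2a$, there is such a $W$ with $|W_i|=13N/m$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) It suffices to consider a monomial, which is a product of at most $a$ sums. Expand the product, and group the terms by the partition that records which summation indices coincide. A partition with $r$ blocks gives $(m)_r$ terms on the left and $(N)_r$ terms on the right. The data contribute the same expectation to each of these terms, and on the left the weights contribute the factor $(N)_r/(m)_r$.

(b) Let $R>0$ and $c_1,\dots,c_a\in\mathbb C$ satisfy $\sum_k|c_k|R^{-k}\le1/2$. Then
\begin{equation}
\label{eq:circle}
\frac1{2\pi}\Big(1+2\re\sum_{k=1}^ac_kR^{-k}e^{-\mathrm ik\varphi}\Big),\qquad 0\le\varphi<2\pi,
\end{equation}
is a probability density, under which $\E(Re^{\mathrm i\varphi})^k=c_k$ for $k\le a$. Put $T=N/m$. Since $(N)_k/(m)_k\le(2T)^k$ for $k\le a$, we may draw $\tau=Re^{\mathrm i\varphi}$ with $R=6T$ and $c_k=(N)_k/(m)_k$. Given $\tau$, draw $W_1,\dots,W_m$ independently in the same way, with $R=13T$ and $c_k=\tau$ for all $k$. This is allowed because $6T/(13T-1)\le1/2$. The moment in Definition~\ref{def:imitate} then equals $\E\tau^r=(N)_r/(m)_r$.
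\end{proof}

\begin{example}
Let the rule be the sample mean and let $\Var(Y)=\sigma^2$. If $W$ imitates a sample of size $N$ to order two, then $\re(Y_0-N^{-1}\sum_{i\le m}W_iY_i)^2$ is unbiased for $\sigma^2(1+1/N)$. This is the generalization error of the mean of $N$ observations, however large $N$ is.
\end{example}

\begin{remark}
The bound on $|W_i|$ does not grow with $a$. The weights exceed their natural size $N/m$ only by a constant factor, so a suitably normalized polynomial of degree $a$ is inflated by $C^a$ and not by $(N/m)^a$. This is what lets us take $a$ of order $\log n$.
\end{remark}

\section{The largest estimable training size}
\label{sec:size}

\subsection{The regression case}
\label{ssec:regression}

Let $m=\lfloor n/3\rfloor$ and $T=N/m$. Take disjoint index sets $I_0,I_1,I_2$ of size $m$, called the pilot, training and test sets. Put
\[
q=\lceil5\log n\rceil,\qquad \ell=\max\{10^4K^2q,\ \lambda/T\},\qquad d=\lceil c_0\log n\rceil,
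\]
where $c_0\in(0,1/3]$ depends only on $K$ and is chosen in the proof of Theorem~\ref{thm:upper}. We assume $n$ so large that $11d\le q$ and $8d\le m$. For the finitely many other values of $n$ the theorem is trivial, whatever estimator is used.

The pilot set gives a starting value $\theta$ and a preconditioner $D$:
\[
G=\ell I+\sum_{i\in I_0}X_iX_i^\top,\qquad \theta=G^{-1}\sum_{i\in I_0}X_iY_i,\qquad D=TG .
\]
Let $\alpha=\lambda/(2T\ell)\le1/2$, let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, and define
\[
Q(x)=\frac{\mathcal T_d\big((2+\alpha-2x)/(2-\alpha)\big)}{\mathcal T_d\big((2+\alpha)/(2-\alpha)\big)},\qquad
\psi(x)=\frac{1-Q(x)}x,\qquad
\Pi(B)=\psi(D^{-1}B)D^{-1}.
\]
Since $Q(0)=1$, $\psi$ is a polynomial of degree $d-1$. The matrix $\Pi(B)$ is our substitute for $B^{-1}$.

Two properties of $Q$ are needed. First, with $y=\sqrt{\alpha/2}$, the denominator of $Q$ is at least $\frac12\{(1+y)/(1-y)\}^d\ge\frac12e^{2dy}$. Hence
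\begin{equation}
\label{eq:delta}
\max_{\alpha\le x\le2}|Q(x)|\le\delta:=\min\big\{1,\ 2e^{-d\sqrt{2\alpha}}\big\}.
\end{equation}
Second, the absolute values of the coefficients of $\mathcal T_d$ add to at most $3^d$, and those of its linear argument add to at most $3$. So the absolute values of the coefficients of $Q$, and of $\psi$, add to at most $9^d$.

Write $e_i=Y_i-X_i^\top\theta$. For a training sample with weights $w_i$ and a test point $Z_0$, define
\begin{gather*}
B=\lambda I+\sum_iw_iX_iX_i^\top,\qquad b=\sum_iw_iX_ie_i-\lambda\theta,\\
r=e_0-X_0^\top\Pi(B+X_0X_0^\top)(b+X_0e_0),\qquad g=X_0^\top\Pi(B)X_0,\qquad
F(w;Z_0)=r^2(1+g)^2 .
\end{gather*}
To see what $F$ approximates, take $N$ training points with unit weights, so that $\h\beta_N=\theta+B^{-1}b$. Let $r^\circ$ and $g^\circ$ be $r$ and $g$ with $\Pi$ replaced by the exact inverse. The Sherman--Morrison formula gives
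\begin{equation}
\label{eq:SM}
L:=(Y_0-X_0^\top\h\beta_N)^2=(r^\circ)^2(1+g^\circ)^2 .
\end{equation}
We approximate this product, and not the prediction itself, because $r^\circ$ is an in-sample residual of a fit to $N+1$ exchangeable points. Its approximation error can then be bounded without a logarithmic factor, which is needed to obtain the exact threshold.

\begin{algorithm}[CV at training size $N$]
\label{alg}
Fix a resampling size $J\ge\sqrt n$.
\begin{enumerate}
\item Compute $G$, $\theta$ and $D$ from the pilot set.
\item Independently of the data, draw $J$ independent weight vectors $W^{(j)}$ on $I_1$ as in Proposition~\ref{prop:weights}(b), with $a=4d$.
\item With $\bar F(w)=m^{-1}\sum_{l\in I_2}F(w;Z_l)$, return
\[
\h\mu_{{\rm CV},J}=\frac1J\sum_{j=1}^J\re\bar F(W^{(j)}).
\]
\end{enumerate}
\end{algorithm}

All computations take place in the span of the observed covariates. Once their inner products are available, the number of arithmetic operations is polynomial in $n$ and $J$.

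Let $\cF$ be the $\sigma$-field generated by $\beta$ and the pilot observations. Put $G_*=\ell I+m\Sigma$ and
\[
\cE=\big\{\tfrac34G_*\preceq G\preceq\tfrac54G_*\big\}.
\]
Lemma~\ref{lem:conc} of the Appendix, applied to the vectors $G_*^{-1/2}X_i$, gives $\Pr(\cE^c)\le n^{-13}$. The next two propositions control the bias and the variance. Both assume $\|X\|\le K$ and Condition A or B, and their constants do not depend on $c_0$.

\begin{proposition}
\label{prop:bias}
Let $F^{(N)}$ and $L$ be computed from $N$ new training points with unit weights and a new test point. Put $\Gamma=\E(Y^2\mid\beta)+m^{-1}\sum_{i\in I_0}Y_i^2$. There is a random variable $\varrho\ge0$ with $\E\varrho\le C^dn^{-5}$ such that, on $\cE$,
\[
\E\big(|F^{(N)}-L|\ \big|\ \cF\big)\le C\delta\,\Gamma+\varrho .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{proposition}
\label{prop:var}
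For every fixed vector $w$ of complex weights on $I_1$ with $|w_i|\le13T$,
\[
\E\big[\one_\cE|\bar F(w)|^2\big]\le C^dn^{1/4},\qquad
\E\big[\one_\cE\Var(\bar F(w)\mid\cF)\big]\le C^dn^{-1/4}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{theorem}
\label{thm:upper}
Let $N\ge n$ and $\lambda\ge1$, and let $t$ be given by \eqref{eq:t}. In every dimension $p$, and for every model with $\|X\|\le K$ that satisfies Condition A or Condition B,
\[
\E\big(|\h\mu_{{\rm CV},J}-\mu^{(N)}|\wedge1\big)\le Ce^{-c\sqrt t}+Cn^{-c},
\]
where $c$ and $C$ depend only on $K$.
\end{theorem}

\begin{proof}
Put $\mu_*=\E(F^{(N)}\mid\cF)$ and $\bar\Phi(w)=\E(\bar F(w)\mid\cF)$. Given $\cF$ and the test point, $F$ is a polynomial of degree at most $4d$ in the entries of $\sum w_iX_iX_i^\top$ and $\sum w_iX_ie_i$. It is at most quadratic in the second sum, so Proposition~\ref{prop:weights}(a) applies conditionally and gives $\E(\bar\Phi(W^{(j)})\mid\cF)=\mu_*$. Now
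\[
\h\mu_{{\rm CV},J}-\mu_*=\re\frac1J\sum_j\big\{\bar F(W^{(j)})-\bar\Phi(W^{(j)})\big\}
+\re\frac1J\sum_j\big\{\bar\Phi(W^{(j)})-\mu_*\big\}.
\]
By Proposition~\ref{prop:var} and convexity, the first average has mean square at most $C^dn^{-1/4}$ on $\cE$. The terms of the second average are centered and independent given $\cF$, so its mean square on $\cE$ is at most $C^dn^{1/4}/J\le C^dn^{-1/4}$.

Since $\E(L\mid\cF)=\mu^{(N)}$, Proposition~\ref{prop:bias} now gives
\begin{equation}
\label{eq:final}
|\h\mu_{{\rm CV},J}-\mu^{(N)}|\wedge1\le C\delta\,\Gamma+\varrho',
\qquad \E\varrho'\le n^{-13}+C^dn^{-5}+C^dn^{-1/8}.
\end{equation}
Choose $c_0$ so small that $C^{c_0\log n}\le n^{1/40}$ for this $C$. Then $\E\varrho'\le Cn^{-1/10}$. Also $\E\Gamma\le C$. Finally,
\[
2\alpha=\min\Big\{1,\frac{\lambda m}{10^4K^2qN}\Big\}\ge c\min\Big\{1,\frac t{\log^2n}\Big\},
\]
so \eqref{eq:delta} yields $\delta\le2e^{-c\sqrt t}+2n^{-c}$.
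\end{proof}

For planning one needs many training sizes and penalties at once.

\begin{corollary}
\label{cor:grid}
Under the assumptions of Theorem~\ref{thm:upper}, consider a list of at most $n^{1/20}$ pairs $(N,\lambda)$ with $N\ge n$, $\lambda\ge1$ and $t\ge t_0$. The largest of the corresponding errors, truncated at one, has expectation at most $Ce^{-c\sqrt{t_0}}+Cn^{-c}$.
\end{corollary}

\begin{proof}
In \eqref{eq:final} the variable $\Gamma$ is the same for all pairs. Use the largest $\delta$, and add the remainders $\varrho'$.
\end{proof}

\begin{remark}
Multiplying $X$ by $\lambda_0^{-1/2}$ and $\lambda$ by $\lambda_0^{-1}$ does not change the predictions. Theorem~\ref{thm:upper} therefore holds for all $\lambda\ge\lambda_0$, for any fixed $\lambda_0>0$, with constants that also depend on $\lambda_0$.
\end{remark}

Boundedness of the data cannot replace Conditions A and B, even when $N=n$.

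\begin{example}
\label{ex:needed}
Let $p=1$, $\lambda=1$ and $N=n\ge2$. Under $P_0$, let $(X,Y)=(n^{-1/2},1)$ always. Then $\mu^{(N)}=1/4$. Under $P_1$, replace this point by $(1,0)$ with probability $1/n$. A slope $z\sqrt n$ then has error $(1-1/n)(1-z)^2+z^2\ge1/3$, so $\mu^{(N)}\ge1/3$. A sample from $P_1$ equals the sample from $P_0$ with probability $(1-1/n)^n\ge1/4$. Hence every estimator has expected truncated error at least $1/96$ under one of the two laws.
\end{example}

\subsection{The case of cell means}
\label{ssec:cells}

The obstruction to larger $N$ appears already when ridge regression reduces to shrunken sample means. Let $X$ be the $i$-th coordinate vector with probability $\pi_i$, let the coordinates of $\beta$ be independent uniform signs, and let $\varepsilon=0$. Condition A holds, because $\E(v^\top\beta)^4\le3\|v\|^4$. A cell that contains $k$ training points has squared error $\lambda^2/(\lambda+k)^2$. Hence, for every realized $\beta$,
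\begin{equation}
\label{eq:cells}
\mu^{(N)}=\sum_{i=1}^p\pi_i\,\phi(\pi_i),\qquad
\phi(x)=\E\frac{\lambda^2}{\{\lambda+{\rm Bin}(N,x)\}^2}.
\end{equation}
For instance, take $\lambda=1$ and $p=N$ equally likely cells, and let $N/n\to\infty$. The error at training sizes up to $n$ tends to $1$, while $\mu^{(N)}$ tends to about $0.48$. So ordinary CV does not estimate $\mu^{(N)}$ in the range covered by Theorem~\ref{thm:upper}.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. For all $N\ge n\ge3$ and $\lambda\ge1$ there is a dimension $p\le N$ in which every estimator $\h\mu$, randomized or not, satisfies
\[
\sup_{\pi}\E\big(|\h\mu-\mu^{(N)}|\wedge1\big)\ge c\exp\Big\{-C\Big(\sqrt t+\frac t\lambda\Big)\Big\}-C\sqrt{\frac{\log n}n}\,.
\]
The supremum is over the cell models just described.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
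\end{proof}

\begin{corollary}
\label{cor:iff}
Fix $K\ge2$, and let $N=N_n\ge n$ and $\lambda=\lambda_n\ge1$. There is an estimator of $\mu^{(N)}$ that is consistent uniformly over all dimensions and all models with $\|X\|\le K$ satisfying Condition A if and only if
\[
N=o(\lambda\,n\log n).
\]
\end{corollary}

\begin{proof}
If $t\to\infty$, apply Theorem~\ref{thm:upper}. Otherwise $t$ is bounded along a subsequence, and there the bound of Theorem~\ref{thm:lower} eventually stays above a positive constant.
\end{proof}

\section{Discussion and Recommendations}
\label{sec:discussion}

For ridge regression under our conditions, the training size in a resampling estimator is not limited by the sample size. The relevant quantity is $N/\lambda$, compared with $n\log n$. When the ratio is small, the error can be forecast without assuming a shape for the learning curve. Corollary~\ref{cor:grid} then allows one to compare future sample sizes and to choose the penalty for the future study. When the ratio is not small, no method is uniformly reliable under Condition A, and this includes curve fitting. We recommend that a forecast far beyond this range be reported with the additional assumptions on which it rests.

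The results have several limits. Our constants are large, and we have not studied the estimator numerically, so Algorithm~\ref{alg} would need tuning before practical use. The threshold is proved to be sharp under Condition A only. Under Condition B alone it may be larger. Apart from the additive terms, the two theorems have exponents of the same order $\sqrt t$ when $\lambda\ge\sqrt t$, but for smaller $\lambda$ we do not determine the rate. Finally, the proof uses the linearity of the ridge equations. It does not cover classification by logistic regression, the remaining case considered by \citet{AM2015}.

\appendix

\section{A useful lemma}

The following dimension-free bound is proved by the argument of \citet{Rudelson1999}.

\begin{lemma}
\label{lem:conc}
Let $q=\lceil5\log n\rceil$. Let $v_1,\dots,v_s$ be i.i.d.\ vectors in $\mathbb R^p$ with $\|v_i\|^2\le\rho$, and put $V=\sum_iv_iv_i^\top$. If $\E V\preceq2I$, $s\rho\le n$ and $q\rho\le10^{-4}$, then
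\[
\big(\E\|V-\E V\|^{2q}\big)^{1/(2q)}\le\tfrac1{16},\qquad
\Pr\big(\|V-\E V\|>\tfrac14\big)\le n^{-13}.
\]
\end{lemma}

\begin{proof}
For symmetric matrices $H_i$ and independent uniform signs $\sigma_i$, the matrix Khintchine inequality states that
\[
\E\tr\Big(\sum_i\sigma_iH_i\Big)^{2q}\le(2q)^q\tr\Big(\sum_iH_i^2\Big)^q ;
\]
see \citet[Section~7]{Mackey2014}. For $H_i=v_iv_i^\top$ we have $\sum H_i^2\preceq\rho V$, and
\[
\tr V^q\le s\rho\|V\|^{q-1}\le n(3+\|V-\E V\|)^q .
\]
Let $\Delta$ be the moment in the statement. Symmetrization gives $\Delta^{2q}\le2^{2q}(2q\rho)^qn(3+\Delta)^q$. Since $n^{1/q}\le5/4$, it follows that $\Delta^2\le10^{-3}(3+\Delta)$, and so $\Delta\le1/16$. Markov's inequality bounds the probability by $4^{-2q}\le n^{-13}$.
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection*{Proof of Proposition~\ref{prop:bias}}

Denote the new observations by $Z_0,\dots,Z_N$. Put $A=\sum_{i=1}^NX_iX_i^\top$ and
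\[
A^+=A+X_0X_0^\top,\qquad B^+=\lambda I+A^+,\qquad b^+=b+X_0e_0,\qquad v^\circ=(B^+)^{-1}b^+ .
\]
For $0\le i\le N$ let $r_i^\circ=e_i-X_i^\top v^\circ$ and $r_i=e_i-X_i^\top\Pi(B^+)b^+$. Thus $r^\circ=r_0^\circ$ and $r=r_0$. Let
\[
S=\sum_{i=0}^Ne_i^2+\lambda\|\theta\|^2 .
\]

\emph{Step 1: sums of squares.}
Consider least squares with design rows $X_0^\top,\dots,X_N^\top$ followed by the rows of $\sqrt\lambda I$, and with responses $e_0,\dots,e_N$ followed by $-\sqrt\lambda\theta$. Its solution is $v^\circ$ and its total sum of squares is $S$. Therefore
\begin{equation}
\label{eq:ss}
\sum_{i=0}^N(r_i^\circ)^2\le S,\qquad \|v^\circ\|_{B^+}^2\le S .
\end{equation}
The same argument for the pilot fit gives
\begin{equation}
\label{eq:pilot}
\theta^\top G\theta\le\sum_{i\in I_0}Y_i^2\le m\Gamma .
\end{equation}
Since $\lambda\le T\ell$, we obtain $\lambda\|\theta\|^2\le T\sum_{I_0}Y_i^2\le N\Gamma$. On $\cE$ we also obtain $\theta^\top\Sigma\theta\le2\Gamma$. In all cases, $e_i^2\le2Y_i^2+2K^2\sum_{I_0}Y_l^2$. Consequently
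\begin{equation}
\label{eq:S}
\E(S\mid\cF)\le C(N+1)\Gamma\ \text{ on }\cE,\qquad
\E(S\mid\text{all covariates})\le Cn(N+1).
\end{equation}

\emph{Step 2: the spectrum.}
Let $D_*=TG_*=T\ell I+N\Sigma$ and
\[
\cG=\big\{\|D_*^{-1/2}(A^+-(N+1)\Sigma)D_*^{-1/2}\|\le\tfrac14\big\}.
\]
This event is symmetric in $Z_0,\dots,Z_N$. Lemma~\ref{lem:conc} applies to the vectors $D_*^{-1/2}X_i$ with $s=N+1$ and $\rho=K^2/(T\ell)$. It gives $\Pr(\cG^c)\le n^{-13}$.

Both $\Sigma$ and $X_0X_0^\top$ are at most $10^{-4}D_*$. Hence, on $\cE\cap\cG$, both $T\ell I+A$ and $T\ell I+A^+$ lie between $D/2$ and $2D$. Moreover,
\[
\frac{\lambda}{T\ell}(T\ell I+A)\preceq\lambda I+A\preceq T\ell I+A,
\]
and likewise for $A^+$. So on $\cE\cap\cG$ the eigenvalues of $D^{-1}B$ and $D^{-1}B^+$ lie in $[\alpha,2]$.

\emph{Step 3: the event $\cE\cap\cG$.}
We have $\Pi(B)=\{I-Q(D^{-1}B)\}B^{-1}$, and $D^{-1}B$ is self-adjoint for the inner product defined by $B$. The same holds for $B^+$. By \eqref{eq:delta} and \eqref{eq:ss},
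\[
|g-g^\circ|\le\delta g^\circ\le\delta K^2,\qquad
\sum_{i=0}^N(r_i-r_i^\circ)^2\le\|Q(D^{-1}B^+)v^\circ\|_{B^+}^2\le\delta^2S .
\]
Exchangeability and \eqref{eq:S} now give, on $\cE$,
\[
\E\big[(r-r^\circ)^2\one_\cG\mid\cF\big]\le C\delta^2\Gamma,\qquad \E\big[(r^\circ)^2\mid\cF\big]\le C\Gamma .
\]
By \eqref{eq:SM}, on $\cE\cap\cG$ we have $|F^{(N)}-L|\le C(|r-r^\circ|+\delta|r^\circ|)(|r|+|r^\circ|)$. The Cauchy--Schwarz inequality yields $\E[|F^{(N)}-L|\one_\cG\mid\cF]\le C\delta\Gamma$ on $\cE$.

\emph{Step 4: the event $\cE\cap\cG^c$.}
Let $\nu_+=1+\|D^{-1/2}B^+D^{-1/2}\|$. It depends only on covariates and is symmetric in $Z_0,\dots,Z_N$. The bound on the coefficients of $\psi$ and \eqref{eq:ss} give
\[
|g|\le(9\nu_+)^d,\qquad \sum_{i=0}^N(r_i-e_i)^2\le\|\Pi(B^+)B^+v^\circ\|_{B^+}^2\le(9\nu_+)^{2d}S .
\]
Put $\varrho=\one_\cE\E[(|F^{(N)}|+L)\one_{\cG^c}\mid\cF]$. Exchangeability and the second bound in \eqref{eq:S} give
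\[
\E\varrho\le\frac{C^d}{N+1}\E\big[\nu_+^{4d}S\,\one_{\cE\cap\cG^c}\big]
\le C^dn\,\big(\E[\nu_+^{8d}\one_\cE]\big)^{1/2}\Pr(\cG^c)^{1/2}.
\]
On $\cE$ we have $\nu_+\le2+\frac43\|D_*^{-1/2}A^+D_*^{-1/2}\|$. Since $8d\le2q$, Lemma~\ref{lem:conc} gives $\E[\nu_+^{8d}\one_\cE]\le C^d$. Thus $\E\varrho\le C^dn^{-5}$. \qed

\subsection*{Proof of Proposition~\ref{prop:var}}

Put $u_i=G^{-1/2}X_i$ and $\omega_i=w_i/T$. Then $\|u_i\|\le K/\sqrt\ell\le1$ and $|\omega_i|\le13$. On $\cE$, a point outside the pilot set has $\E(uu^\top\mid\cF)\preceq(2/m)I$. Hence, averaging over this point alone,
\begin{equation}
\label{eq:iso}
\E|v^\top u|^2\le\frac2m\|v\|^2,\qquad \|\E(u\varphi)\|^2\le\frac2m\E|\varphi|^2
\end{equation}
for every fixed complex vector $v$ and every complex function $\varphi$ of the point. The second bound follows from the first by duality.

Single out a test point, labeled $0$, and an arbitrary training point, labeled $1$. Let $\sum'$ denote summation over the other training points. Let $\cB$ be the $\sigma$-field generated by these other points and $\cF$. Define the $\cB$-measurable quantities
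\[
M=\lambda D^{-1}+{\sum}'\omega_iu_iu_i^\top,\qquad
f={\sum}'\omega_iu_ie_i-\frac\lambda TG^{-1/2}\theta,\qquad
\nu=1+13\Big\|{\sum}'u_iu_i^\top\Big\| .
\]
Then $M^\top=M$ and $\|M\|\le\nu$. In these coordinates,
\begin{equation}
\label{eq:rg}
\begin{split}
r&=e_0-u_0^\top\psi\big(M+\omega_1u_1u_1^\top+T^{-1}u_0u_0^\top\big)\big(f+\omega_1u_1e_1+T^{-1}u_0e_0\big),\\
g&=T^{-1}u_0^\top\psi\big(M+\omega_1u_1u_1^\top\big)u_0 .
\end{split}
\end{equation}
For $j\in\{0,1\}$, call $e_j$ and $u_j^\top M^sf$, $0\le s<d$, the \emph{response factors at $j$}. Let $\eta_j$ be the largest of their moduli. Given $\cB$, the variables $\eta_0$ and $\eta_1$ are independent and identically distributed. Put $\bar\eta^4=\E(\eta_0^4\mid\cB)$.

\medskip
\emph{Step 1: fourth moments.} We show that
\begin{equation}
\label{eq:eta}
\E\big[\one_\cE\,\nu^{18d}\,\bar\eta^4\big]\le C^dn^{1/4}.
\end{equation}

Under Condition A, condition on all covariates, and write $\|\cdot\|_4$ for the conditional $L^4$ norm. We have $\|v^\top\beta\|_4\le C\|v\|$ and $\|\sum a_i\varepsilon_i\|_4\le C\|a\|$ for complex $v$ and $a$ that depend only on covariates. The latter holds because the errors are independent and centered given $\beta$ and the covariates. Put
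\[
\zeta=G^{1/2}(\beta-\theta)=\ell G^{-1/2}\beta-\sum_{i\in I_0}u_i\varepsilon_i .
\]
Since $G\succeq\ell I$ and $\sum_{I_0}u_iu_i^\top\preceq I$, we get $\|v^\top\zeta\|_4\le C\sqrt\ell\|v\|$. Now $e_i=u_i^\top\zeta+\varepsilon_i$, and so
\[
f=\Big({\sum}'\omega_iu_iu_i^\top\Big)\zeta+{\sum}'\omega_iu_i\varepsilon_i-\frac\lambda T\big(G^{-1/2}\beta-G^{-1}\zeta\big).
\]
As $\lambda/T\le\ell$, this gives $\|v^\top f\|_4\le C\nu\sqrt\ell\|v\|$. Take $v=M^su_0$, whose norm is at most $\nu^sK/\sqrt\ell$. Then $\|u_0^\top M^sf\|_4\le C\nu^d$. Also $\|e_0\|_4\le C$. Hence the conditional mean of $\eta_0^4$ is at most $Cd\,\nu^{4d}$.

Under Condition B, put $\zeta_0=G^{1/2}\theta$ and $\Upsilon^2=\sum_{I_0}Y_i^2+\sum'Y_i^2$. By \eqref{eq:pilot}, $\|\zeta_0\|\le\Upsilon$. Since $e_i=Y_i-u_i^\top\zeta_0$,
\[
f={\sum}'\omega_iu_iY_i-\Big({\sum}'\omega_iu_iu_i^\top\Big)\zeta_0-\frac\lambda TG^{-1}\zeta_0,
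\qquad\text{and so}\qquad \|f\|\le C\nu\Upsilon .
\]
On $\cE$, Condition B gives $\E(|v^\top u_0|^4\mid\cB)\le Cn^{1/4}\|v\|^4/m^2$ for $\cB$-measurable $v$. Taking $v=\zeta_0$ and $v=M^sf$, we get
\[
\bar\eta^4\le C+Cd\,n^{1/4}\nu^{4d}\,\Upsilon^4/m^2 .
\]
The mean of $\Upsilon^4$ given the covariates is at most $Cm^2$.

Both $\cE$ and $\nu$ depend only on covariates. Under either condition, the left side of \eqref{eq:eta} is therefore at most $Cd\,n^{1/4}\E[\one_\cE\nu^{22d}]$. Apply Lemma~\ref{lem:conc} to the vectors $u_i$, conditionally on the pilot set. Since $22d\le2q$, it gives $\E[\one_\cE\nu^{22d}]\le28^{22d}$. This proves \eqref{eq:eta}.

\medskip
\emph{Step 2: expansion of $F$.}
Expand the powers in \eqref{eq:rg} into products of $M$, $u_0u_0^\top$ and $u_1u_1^\top$. Each resulting term is a numerical coefficient times a product of scalars $u_j^\top M^su_{j'}$, taken along a walk on $\{0,1\}$ that starts at $0$. In $g$ the walk ends at $0$. In $r$ the product is followed by one response factor at the endpoint of the walk.

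Thus $F=r^2(1+g)^2$ is a sum of monomials, each built from at most four walks and containing exactly two response factors. The moduli of the numerical coefficients add to at most $C^d$. The exponents of $M$ in one monomial add to at most $4d$, and $|u_j^\top M^su_{j'}|\le\nu^s$. In particular, $|F|\le C^d\nu^{4d}(\eta_0^2+\eta_1^2)$. By \eqref{eq:eta},
\begin{equation}
\label{eq:F2}
\E\big[\one_\cE|F|^2\big]\le C^dn^{1/4},
\end{equation}
which implies the first assertion of the proposition.

Call a factor $a_s=u_0^\top M^su_1=u_1^\top M^su_0$ a \emph{crossing}. The monomials without a crossing do not involve $Z_1$; let $F_-$ be their sum. Apart from their numerical coefficients, the remaining monomials are of two types.
\begin{enumerate}
\item[(i)] There is exactly one crossing. A walk in $g$ crosses an even number of times, so one walk in $r$ crosses once and ends at $1$, while all other walks stay at $0$. The monomial equals $a_s\varphi_0\varphi_1$, where $\varphi_j$ depends only on $Z_j$ and $\cB$, and $|\varphi_j|\le\nu^{4d}\eta_j$.
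\item[(ii)] There are at least two crossings, say $a_s$ and $a_{s'}$. The modulus of the monomial is then at most $\nu^{4d}(|a_s|^2+|a_{s'}|^2)(\eta_0^2+\eta_1^2)$.
\end{enumerate}

\emph{Step 3: the influence of one training point.}
Work on $\cE$ and condition on $\cB$. Write $\E_j$ for integration over $Z_j$.

For type (i), $\E_0(a_s\varphi_0\varphi_1)=(v^\top u_1)\varphi_1$ with $v=M^s\E_0(u_0\varphi_0)$. By \eqref{eq:iso}, $\|v\|^2\le(2/m)\nu^{10d}\bar\eta^2$. Since $\|u_1\|\le1$, the same display gives $\E_1|v^\top u_1|^4\le(2/m)\|v\|^4$. The Cauchy--Schwarz inequality yields
\[
\E_1\big|\E_0(a_s\varphi_0\varphi_1)\big|^2\le(2/m)^{1/2}\|v\|^2\,\nu^{8d}\bar\eta^2\le(2/m)^{3/2}\nu^{18d}\bar\eta^4 .
\]

For type (ii), \eqref{eq:iso} shows that $\E_0|a_s|^2$ and $\E_1|a_s|^2$ are both at most $(2/m)\nu^{2d}$. Therefore
\[
\E_1\Big(\E_0\big[|a_s|^2(\eta_0^2+\eta_1^2)\big]\Big)^2
\le\frac{2\nu^{2d}}m\,\E_1\E_0\big[2|a_s|^2(\eta_0^4+\eta_1^4)\big]
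\le\frac{16\,\nu^{4d}\bar\eta^4}{m^2}.
\]
In the last step we integrated $|a_s|^2\eta_0^4$ first over $Z_1$, and $|a_s|^2\eta_1^4$ first over $Z_0$.

Summing over the monomials by Minkowski's inequality, and using \eqref{eq:eta}, we obtain
\begin{equation}
\label{eq:infl}
\E\big[\one_\cE|\E_0F-\E_0F_-|^2\big]\le C^dm^{-3/2}n^{1/4}.
\end{equation}

\emph{Step 4: the variance.}
The Efron--Stein inequality \citep[Theorem~3.1]{BLM2013} states that a function $\Phi$ of independent variables satisfies $\Var\Phi\le\sum_i\E|\Phi-\Phi_i|^2$ whenever $\Phi_i$ does not depend on the $i$-th variable. It extends to complex functions through their real and imaginary parts. Apply it, given $\cF$, to $\Phi=\E_0F$. The bound \eqref{eq:infl} holds for each of the $m$ training points, so
\[
\E\big[\one_\cE\Var(\Phi\mid\cF)\big]\le C^dn^{-1/4}.
\]
The test points are independent given $\cF$ and the training set. Hence
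\[
\Var(\bar F(w)\mid\cF)\le\Var(\Phi\mid\cF)+m^{-1}\E(|F|^2\mid\cF),
\]
and \eqref{eq:F2} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Let $C_1\ge4$ be an absolute constant, to be chosen below, and put
\[
j=\big\lceil C_1(1+\sqrt t+t/\lambda)\big\rceil .
\]
For a suitable $C$, the right side of the theorem is nonpositive if $n$ is bounded or if $j>\log n$. So assume that $n$ is large and $j\le\log n$. Define
\[
\bar x=\frac{\log n}n,\qquad k=\lceil22\log n\rceil,\qquad \kappa=\min\{1,j/\lambda\},\qquad h=\frac1{N\kappa},\qquad \mathcal I=[h,\bar x].
\]
We have $N\kappa j=n\log n\cdot\min\{\lambda j/t,\ j^2/t\}\ge C_1n\log n$. Hence
\begin{equation}
\label{eq:h}
h\le\frac j{C_1n\log n},\qquad (j+1)h\le\frac{\bar x}2 .
\end{equation}

\emph{Step 1: the function $\phi$ is not close to a polynomial.}
Let $V$ have density $ve^{-v}$ on $(0,\infty)$, and put $U=1-e^{-V/\lambda}$. Since $\E e^{-sV/\lambda}=\lambda^2/(\lambda+s)^2$ for $s\ge0$, the function in \eqref{eq:cells} is
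\[
\phi(x)=\E(1-xU)^N .
\]
Let $\Delta^j$ denote the $j$-th forward difference at the point $h$, with step $h$. For some $y\in[h,(j+1)h]$,
\[
|\Delta^j\phi|=h^j|\phi^{(j)}(y)|=h^j(N)_j\,\E\big[U^j(1-yU)^{N-j}\big].
\]
The event $\{j\le V\le j+1\}$ has probability at least $e^{-2j}$. On it, $\kappa/2\le U\le2\kappa$ and $yU\le2(j+1)/N\le1/2$, so $(1-yU)^{N-j}\ge e^{-8j}$. Since $(N)_j\ge(N/2)^j$, we obtain
\[
|\Delta^j\phi|\ge4^{-j}e^{-10j}\ge e^{-12j}.
\]

Let $R$ be a best uniform approximation to $\phi$ on $\mathcal I$ among polynomials of degree less than $k$, and let $E_*$ be its error. Then $E_*\le1/2$ and $|R|\le2$ on $\mathcal I$. V.~A. Markov's inequality \citep[see][]{Shadrin2004} implies that a polynomial of degree at most $k$ satisfies
\[
\max_{\mathcal I}|R^{(j)}|\le\frac1{j!}\Big(\frac{2k^2}{|\mathcal I|}\Big)^j\max_{\mathcal I}|R| .
\]
Here $|\mathcal I|\ge\bar x/2$. By \eqref{eq:h} and $j!\ge(j/e)^j$,
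\[
|\Delta^jR|\le2\Big(\frac{4ehk^2}{j\bar x}\Big)^j\le2\Big(\frac{4e\cdot23^2}{C_1}\Big)^j\le\tfrac12e^{-12j},
\]
once $C_1$ is large enough. As $|\Delta^j(\phi-R)|\le2^jE_*$, we conclude that $E_*\ge e^{-14j}$.

\medskip
\emph{Step 2: two priors.}
By the duality for best uniform approximation \citep{LNS1999,WY2016}, there are probability measures $\gamma_0,\gamma_1$ on $\mathcal I$ with the same moments of all orders less than $k$, such that the numbers $\mu_a=\int\phi\,d\gamma_a$ satisfy $|\mu_1-\mu_0|=2E_*$.

Let $p=\lceil1/h\rceil\le N$. Under prior $a\in\{0,1\}$, draw $\xi_1,\dots,\xi_p$ independently from the law that equals $\gamma_a(dx)/(px)$ on $\mathcal I$ and puts its remaining mass at $0$. This is a probability law because $px\ge1$ on $\mathcal I$. Put $\Xi=\sum\xi_i$ and $\pi_i=\xi_i/\Xi$, with an arbitrary $\pi$ if $\Xi=0$.

The sums $\Xi$ and $\sum\xi_i\phi(\xi_i)$ have means $1$ and $\mu_a$, and each has variance at most $\bar x$. The function $x\phi(x)$ is $2$-Lipschitz on $[0,1]$, because $NxU(1-xU)^{N-1}\le1$. Thus $|\mu^{(N)}-\sum\xi_i\phi(\xi_i)|\le2|\Xi-1|$, and under prior $a$,
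\begin{equation}
\label{eq:target}
\E|\mu^{(N)}-\mu_a|\le3\sqrt{\bar x}.
\end{equation}

\emph{Step 3: the data cannot separate the priors.}
Given $\xi$, draw independent Poisson counts with means $2n\xi_i$. Under prior $a$, one count equals $s\ge1$ with probability
\[
P_a(s)=\frac{2n}p\int e^{-2nx}\frac{(2nx)^{s-1}}{s!}\,\gamma_a(dx).
\]
Expand the exponential. The powers of $x$ below $k$ cancel in $P_1(s)-P_0(s)$, and $2nx\le2\log n$ on $\mathcal I$. Since $k\ge8e\log n$,
\[
\sum_{s\ge1}|P_1(s)-P_0(s)|\le\frac{2n}p\sum_{l\ge k}\frac{(4\log n)^l}{l!}\le\frac{4n}p\,2^{-k}.
\]
The two laws of the vector of $p$ counts are therefore within $4n2^{-k}$ in total variation.

By Chebyshev's inequality, the total count is less than $n$ with probability at most $2/n+4\bar x$. When it is at least $n$, order the counted points at random and keep the first $n$. Given $\xi$, they are an i.i.d.\ sample from $\pi$. The responses are generated from the covariates in the same way under both priors. Hence, for large $n$, the two laws of the observed data are within $1/2$ in total variation.

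For every value of $\h\mu$,
\[
(|\h\mu-\mu_0|\wedge1)+(|\h\mu-\mu_1|\wedge1)\ge2E_* .
\]
Integrate this against the minimum of the two laws. It follows that $\E(|\h\mu-\mu_a|\wedge1)\ge E_*/2$ under prior $a$, for at least one $a$. By \eqref{eq:target},
\[
\sup_\pi\E\big(|\h\mu-\mu^{(N)}|\wedge1\big)\ge\tfrac12e^{-14j}-3\sqrt{\bar x},
\]
and the definition of $j$ gives the theorem. \qed

\end{document}
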